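\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}

\newcommand{\Din}{D_t^{\mathrm{in}}}
\newcommand{\Dbtw}{D_t^{\mathrm{btw}}}
\newcommand{\Rat}{\mathcal{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rc}{r_{\mathrm{c}}}
\newcommand{\rg}{r_{\Gamma}}
\newcommand{\bs}{\beta_{\sigma}}
\newcommand{\pmin}{\pi_{\min}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}

\title{The Resolution Limit of Clustering by Diffusion Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
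This paper determines how narrow a gap between two clusters can be resolved by diffusion distances. The data are $n$ independent points in $\R^d$, $d\ge2$, from two clusters that face each other across an empty band of width $a(\log n/n)^{1/d}$. We study the ratio of the largest within-cluster diffusion distance to the smallest between-cluster one, which governs the guarantees of Maggioni and Murphy for \emph{learning by unsupervised nonlinear diffusion (LUND)}. For the Gaussian kernel, the infimum of this ratio over all bandwidths, times and spectral truncations tends to $0$ if $a>a_*$ and to $1$ if $a<a_*$, where $a_*=\max\{\rg,\rc/\sqrt2\}$. Here $\rc$ is the threshold of single linkage, and $\rg\le\rc$ is an explicit constant determined by the density along the gap. We also show that the time interval in the theorem of Maggioni and Murphy contains no separating time when $a<\rc$. Their result can therefore be extended to gaps that are narrower by a factor of up to $\sqrt2$, and no further. A bandwidth computed from the data attains the threshold, and we identify the exact exponents of the range of times in which the diffusion is at its mesoscopic equilibrium.
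\end{abstract}

\section{Introduction}

Clustering methods based on diffusion run a random walk on a weighted graph built from the data, and compare two points by the distributions of the walks started from them. The resulting \emph{diffusion distances} \citep{CL06} depend on a kernel bandwidth $\sigma$ and a time $t$. \citet{MM19} proved that they separate clusters at mesoscopic times, when the walk has mixed inside each cluster but has not yet left it. They deduced that their LUND algorithm is exact whenever the ratio $\Din/\Dbtw$ of within-cluster to between-cluster distances is small.

Their hypotheses are stated in terms of the transition matrix. They leave open how its parameters scale with the sample size, and how $\sigma$ and $t$ interact on finite clustered data. This makes it hard to tell what the theory can resolve. A natural benchmark is \emph{single linkage}, which succeeds when the gap between the clusters exceeds the longest edge of a minimal spanning tree of either cluster. Can diffusion distances detect a gap that is narrower than the accidental gaps inside the clusters? If so, how much narrower can it be?

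We answer both questions exactly for two clusters that meet along a hypersurface. The following heuristic explains the answer. Suppose that the gap has width $h$, and that the most isolated point is at distance $r$ from the rest of the sample. Up to factors $n^{o(1)}$, a walk with a narrow Gaussian kernel needs time $n^{2/d}$ to explore a cluster, and time $e^{r^2/\sigma^2}$ to leave that point. It needs time $n^{1/d}e^{h^2/\sigma^2}$ to cross the gap, because it spends only a fraction $n^{-1/d}$ of its time there. Crossing is the slowest of the three events when
\[
r^2-h^2<\frac{\sigma^2\log n}{d}<h^2,
\]
and such a $\sigma$ exists precisely when $h>r/\sqrt2$. There is also a second obstruction: a point on the edge of one cluster may be closer to the other cluster than to its own.

\subsection{Major Contributions and Outline}

The first contribution is a \emph{lower bound that holds for all parameters at once}. Below an explicit gap width, with high probability no choice of bandwidth, time and number of eigenvectors makes $\Din/\Dbtw$ smaller than $1-o(1)$, even if the choice uses the true labels. The main tool is a deterministic converse to the theory of \citet{MM19}. It says that separation at any time forces all but a few eigenvectors to decay at least as fast as the walk crosses between clusters, up to logarithmic factors.

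The second contribution is a \emph{matching guarantee}. We determine the exponents at which the mesoscopic equilibrium begins and ends. It lasts $n^{1/d+o(1)}$ times longer than the bound from stochastic complements predicts, and this factor is what allows diffusion to outperform single linkage. The optimal bandwidth is smaller than the connectivity radius of the sample by a factor of order $\sqrt{\log n}$. At this scale the degrees do not concentrate, so the usual comparisons with a continuum operator are unavailable.

Section \ref{sec:background} reviews earlier work and fixes notation. Section \ref{sec:model} presents the data model and the main results. Section \ref{sec:analysis} analyzes the diffusion process, and Section \ref{sec:limits} proves the threshold. Section \ref{sec:conclusions} concludes. Three lemmas on the geometry of the sample are proved in the Appendix.

\section{Background}\label{sec:background}

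\subsection{Background on Separation Conditions for Clustering}

Write $\ell=(\log n/n)^{1/d}$. \citet{Pen99,Pen03} showed that the longest edge of the minimal spanning tree of a sample from a smooth domain is asymptotic to an explicit multiple of $\ell$. \citet{AC11} proved that single linkage is exact when the separation is much larger than $\ell$, and that Gaussian spectral clustering is exact when it is much larger than $\ell\sqrt{\log n}$. He also gave a lower bound of order $n^{-1/d}$ for arbitrary methods. \citet{Hof20} showed that spectral clustering approaches maximum margin clustering, and hence single linkage, as $\sigma\to0$. At the scale $\ell$, \citet{LMM20} analyze path distances, and \citet{KDZ26} give upper and lower thresholds, with different constants, for mutual nearest neighbor graphs.

Other guarantees compare the weights between clusters with the connectivity inside them. These include the semidefinite relaxations of \citet{LS20} and \citet{CY21}, and the multiscale extension of LUND by \citet{MP22}. \citet{Has26} relates single linkage on diffusion distances to density cluster trees. We know of no earlier sharp threshold on the gap for diffusion distances, and of no earlier guarantee for them at gaps below the threshold of single linkage.

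On the probabilistic side, the closest work is that of \citet{CF07}. They study a walk with rates $e^{-|x-y|^\alpha}$ on a point process in a box, at a fixed bandwidth, and find a transition from diffusive mixing to mixing dominated by isolated points. The idea that isolated points act as traps, while a percolating part of the sample carries the diffusion, is taken from their work.

\subsection{Background on Diffusion Distances}

Fix $0<\alpha\le2$; the Gaussian kernel is the case $\alpha=2$. For a set $X\subset\R^d$ of $n$ points and $\sigma>0$, let
\[
W_{xy}=\exp\bigl(-(|x-y|/\sigma)^\alpha\bigr),\qquad x,y\in X .
\]
The diagonal entries $W_{xx}=1$ are kept throughout. Put $W(A,B)=\sum_{x\in A,y\in B}W_{xy}$, $\deg(x)=W(x,X)$ and $\vol(A)=W(A,X)$. The transition matrix $P_{xy}=W_{xy}/\deg(x)$ is reversible with respect to $\pi(x)=\deg(x)/\vol(X)$. We write $\|\cdot\|_\pi$ for the norm of $L^2(\pi)$, $\pmin=\min_x\pi(x)$, and $\theta=\max\deg/\min\deg$.

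The kernel is strictly positive definite \citep{Sch38}, so $P$ has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n>0$, with eigenvectors $\psi_j$ that are orthonormal in $L^2(\pi)$. The numbers $\mu_j=1-\lambda_j$ are the min-max values of $\E(g)/\sum_x\deg(x)g(x)^2$, where
\[
\E(g)=\sum_{\{x,y\}\subset X}W_{xy}(g(x)-g(y))^2 .
\]

\begin{defn}
Let $\nu\equiv1$ or $\nu=1/\pi$. For integers $t\ge1$ and $2\le M\le n$, let $F(x)=\sum_{j=2}^M\lambda_j^t\psi_j(x)\psi_j\in\R^X$. The \emph{diffusion distance} is given by
\[
D_t(x,y)^2=\sum_{z\in X}\bigl(F(x)(z)-F(y)(z)\bigr)^2\pi(z)^2\nu(z).
\]
\end{defn}

For $M=n$ this is the $\ell^2(\nu)$ distance between two rows of $P^t$. \citet{MM19} use $\nu\equiv1$ and $M=n$ in their theorem, and a truncated eigenvector expansion, which corresponds to $\nu=1/\pi$, in their experiments. Our results hold for both choices of $\nu$. After multiplying $D_t$ by a constant, we may write $D_t(x,y)=\|F(x)-F(y)\|$ for a Euclidean norm that satisfies
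\begin{equation}\label{eq:norms}
\|\cdot\|_\pi\le\|\cdot\|\le\sqrt\theta\,\|\cdot\|_\pi .
\end{equation}
Given a partition $X=X_1\cup X_2$, define
\[
\Din=\max_k\max_{x,y\in X_k}D_t(x,y),\qquad \Dbtw=\min_{x\in X_1,\,y\in X_2}D_t(x,y),\qquad \Rat(\sigma,t,M)=\frac{\Din}{\Dbtw},
\]
with $\Rat=\infty$ if $\Dbtw=0$.

Let $S$ be the block diagonal matrix of \emph{stochastic complements} $S_{kk}=P_{kk}+P_{kk'}(I-P_{k'k'})^{-1}P_{k'k}$, where $k'=3-k$. Multiplying the rows of $S$ by the degrees gives a symmetric positive definite matrix. Hence the row of $S^\infty=\lim_t S^t$ indexed by $x\in X_k$ is $\pi(\cdot\mid X_k)$, and $S^\infty$ is an orthogonal projection of rank two in $L^2(\pi)$. Let $\|\cdot\|_\infty$ denote the largest absolute row sum. Put $\delta=2\max_k\|P_{kk'}\|_\infty$, and let $\kappa=\|Z\|_\infty\|Z^{-1}\|_\infty$, where $Z$ diagonalizes $S$. \citet{Mey89} proved that $\|P^t-S^\infty\|_\infty\le t\delta+\kappa\lambda_3(S)^t$. The estimates of \citet{MM19} on $\Din$ and $\Dbtw$ apply at the times
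\begin{equation}\label{eq:MM}
\frac{\log(2\kappa/\epsilon)}{\log(1/\lambda_3(S))}<t<\frac{\epsilon}{2\delta},
\end{equation}
at which Meyer's bound is less than $\epsilon$.

\section{Data Model and Overview of Main Results}\label{sec:model}

Let $d\ge2$, and let $\Omega\subset\R^d$ be a bounded connected open set with $C^2$ boundary. Let $\Gamma\subset\Omega$ be a compact connected $C^2$ hypersurface without boundary, and let $\Omega_1,\Omega_2$ be the two components of $\Omega\setminus\Gamma$. Let $f$ be a continuous, strictly positive probability density on $\overline\Omega$. For a fixed $a>0$, put
\[
\Omega_k^n=\{x\in\Omega_k:\dist(x,\Gamma)>a\ell/2\},\qquad \ell=(\log n/n)^{1/d}.
\]
The data $X$ consist of $n$ independent samples from $f$ conditioned on $\Omega_1^n\cup\Omega_2^n$, and the clusters are $X_k=X\cap\Omega_k$. Every segment from $X_1$ to $X_2$ meets $\Gamma$, so the clusters are more than $a\ell$ apart. They may be nonconvex and multimodal.

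With $\omega_d$ the volume of the unit ball, define constants $\rg\le\rc$ by
\[
\omega_d\,\rg^d=\frac{2-2/d}{\min_\Gamma f},\qquad
\omega_d\,\rc^d=\max\left\{\frac1{\min_{\overline\Omega}f},\ \frac{2-2/d}{\min_{\partial\Omega\cup\Gamma}f}\right\}.
\]
The constant $\rc$ is Penrose's connectivity constant for the two clusters, and $\rg$ is the contribution of the points along the gap. We measure the bandwidth by
\[
\bs=\frac{(\ell/\sigma)^\alpha}{\log n},
\]
so that an edge of length $u\ell$ has weight $n^{-\bs u^\alpha}$.

An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$. Positive constants $c,C$ may depend on the model and on other fixed parameters, but not on $n,\sigma,t,M$. We write $Y\preceq Y'$ if, for each fixed $\zeta>0$, w.h.p.\ $Y\le n^\zeta Y'$. When $Y$ and $Y'$ depend on a function $g$, the inequality is required for all $g$ simultaneously.

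\subsection{Summary of Main Results}

\begin{thm}[Resolution limit]\label{thm:main}
Let $a_*=\max\{\rg,\,2^{-1/\alpha}\rc\}$.
\begin{enumerate}[(a)]
\item If $a<a_*$, there is $\xi>0$ such that w.h.p.
\[
\Rat(\sigma,t,M)\ge1-n^{-\xi}\qquad\text{for all }\sigma>0,\ t\ge1,\ 2\le M\le n .
\]
\item Let $\hat r=\max_{x\in X}\dist(x,X\setminus\{x\})$ and $\hat\sigma=\hat r\,(d/(2\log n))^{1/\alpha}$. If $a>a_*$, there is $\xi>0$ such that w.h.p.
\[
\Rat(\hat\sigma,t,M)\le n^{-\xi}\qquad\text{for all }t\ge n^{3/d},\ 2\le M\le n .
\]
\end{enumerate}
\end{thm}

The value $1$ in part (a) is the ratio of the discrete metric. Every partition of every dataset with $n\ge3$ achieves it in the limit $\sigma\to0$ with $t=1$ and $M=n$. Thus $\inf\Rat$ converges in probability to $1$ below the threshold and to $0$ above it.

The next result locates the mesoscopic equilibrium in the $(\sigma,t)$ plane. For $\beta>0$ let
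\[
\tau_1=\max\{2/d,\ \beta\rc^\alpha\},\qquad \tau_2=1/d+\beta a^\alpha .
\]

\begin{thm}[Mesoscopic times]\label{thm:window}
Let $a>\rg$. Let $\sigma$ be a bandwidth, possibly depending on the data, such that $\bs\to\beta\in(0,\infty)$ in probability. Let $t=\lceil n^\tau\rceil$ with $\tau\ge0$ fixed.
\begin{enumerate}[(a)]
\item If $\tau_1<\tau<\tau_2$ and $q=\min\{\tau_2-\tau,\ \beta(a^\alpha-\rg^\alpha)\}$, then
\[
\|P^t-S^\infty\|_\infty\preceq n^{-q},\qquad \sup_{t'\ge t,\ 2\le M\le n}\Rat(\sigma,t',M)\preceq n^{-q}.
\]
\item If $\tau<\tau_1$ or $\tau>\tau_2$, then w.h.p.\ $\|P^t-S^\infty\|_\infty>1/4$.
\end{enumerate}
\end{thm}

The last result shows how much of this range the interval \eqref{eq:MM} covers.

\begin{thm}[Reach of the stochastic complement bound]\label{thm:reach}
\leavevmode
\begin{enumerate}[(a)]
\item Under the hypotheses of Theorem \ref{thm:window}, $\delta=n^{-\beta a^\alpha+o(1)}$ and $1-\lambda_3(S)=n^{-\tau_1+o(1)}$, where $o(1)$ is in probability. Moreover $Z$ can be chosen so that $\kappa\preceq n$.
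\item If $a<\rc$, there is $\xi>0$ such that w.h.p.\ $\Rat(\sigma,t,n)\ge1-n^{-\xi}$ for all $\sigma>0$ and all $1\le t\le n^\xi/\delta$.
\end{enumerate}
\end{thm}

By part (a), for fixed $\epsilon<1$ the interval \eqref{eq:MM} runs from $n^{\tau_1+o(1)}$ to $n^{\tau_2-1/d+o(1)}$. Its left endpoint has the correct exponent, and its right endpoint is too small by a factor $n^{1/d+o(1)}$. If $a>\rc$ and $\beta$ is large, the interval is nonempty even for $\epsilon=1/n$, and it then certifies separation. If $a<\rc$, part (b) shows that separation fails throughout the interval, so no sharper estimate at those times could help. For $a_*<a<\rc$ the clusters are separated, but only after the interval has ended.

\subsection{Comparisons with Related Clustering Algorithms}

\subsubsection{Comparison with Single Linkage}

Single linkage with two clusters is exact w.h.p.\ if $a>\rc$ and fails w.h.p.\ if $a<\rc$; see Corollary \ref{cor:SL}. For a uniform density $\rg=\rc$, and diffusion gains nothing. If the density has a sufficiently low value away from the gap, then $a_*=2^{-1/\alpha}\rc$. The gain is then $\sqrt2$ for the Gaussian kernel and $2$ for the exponential kernel. A gap of width $h$ corresponds to $n/\log n=(a/h)^d$, so the Gaussian kernel saves a factor of up to $2^{d/2}$ in the sample size.

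For example, let $\Omega$ be the disk of radius $2$ in the plane, let $\Gamma$ be the unit circle, and let $f(x)\propto(1+|x|^2)^{-1}$. Then $\rg^2=0.4\,\rc^2$. Take $\alpha=2$ and $a=0.8\,\rc$, so that single linkage fails. We have $\tau_1<\tau_2$ exactly when $25/32<\beta\rc^2<25/18$. At the bandwidth $\hat\sigma$, the mesoscopic equilibrium lasts from time $n^{1+o(1)}$ to time $n^{1.14+o(1)}$, whereas $1/\delta=n^{0.64+o(1)}$.

\subsubsection{Comparison with Spectral Clustering}

For $M=2$, the ratio $\Rat$ does not depend on $t$, and it is the ratio for the embedding by $\psi_2$. Theorem \ref{thm:main} therefore gives the same sharp threshold for this embedding. In this model, tuning the time does not resolve any gap that the second eigenvector misses. The choice of bandwidth does matter: for $a_*<a<\rc$, the condition $\tau_1<\tau_2$ confines $\beta$ to a bounded interval.

\section{Analysis of Diffusion Processes on Data}\label{sec:analysis}

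\subsection{Geometry of the Sample}

All the randomness in our arguments enters through the next three lemmas, which are proved in the Appendix. They do not involve $\sigma$, $t$ or $M$, and this is why the conclusions drawn from them are uniform in these parameters.

\begin{lem}\label{lem:counts}
There is $R_0\ge1$ such that w.h.p.\ $|X\cap B(x,r)|\le Cnr^d$ for all $x\in\R^d$ and $r\ge\ell$, and $|X_k\cap B(x,r)|\ge cnr^d$ for all $x\in\overline{\Omega_k}$ and $R_0\ell\le r\le1$.
\end{lem}

Call a point of $X$ \emph{$u$-isolated} if its distance to the rest of $X$ is at least $u\ell$.

\begin{lem}\label{lem:planted}
\leavevmode
\begin{enumerate}[(a)]
\item If $a'>a$, then w.h.p.\ at least $c\ell^{1-d}$ pairs in $X_1\times X_2$ are at distance at most $a'\ell$.
\item Suppose that $\rc>\rg$ or $a>\rg$. If $0<u<\rc$, then w.h.p.\ at least $n^c$ points are $u$-isolated.
\item If $a<\rg$, there are $u>a'>a$ such that w.h.p.\ at least $n^c$ points are $u$-isolated, and some $z\in X_1$ satisfies $\dist(z,X_2)\le a'\ell$ and $\dist(z,X_1\setminus\{z\})\ge u\ell$.
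\end{enumerate}
\end{lem}

A \emph{$u$-path} is a sequence of points of one cluster whose consecutive distances are at most $u\ell$.

\begin{lem}\label{lem:paths}
Fix $u>\rc$, $v>\rg$ and $\epsilon,L>0$. One can designate some points of $X$ as \emph{hubs} so that the following hold.
\begin{enumerate}[(a)]
\item W.h.p.\ every $x\in X$ is joined to a hub by a $u$-path with $O(1)$ steps. If $\dist(x,\Gamma)\le L\ell$, it is also joined to a hub by a $v$-path with $O(1)$ steps.
\item For each fixed $R$, w.h.p.\ any two hubs of the same cluster at distance at most $R\ell$ are joined by a $3\epsilon$-path with $O(1)$ steps.
\end{enumerate}
\end{lem}

The following consequence is the version of Penrose's theorem for our model.

\begin{cor}\label{cor:SL}
If $a>\rg$, then $\hat r/\ell\to\rc$ in probability. Single linkage recovers $X_1,X_2$ w.h.p.\ if $a>\rc$, and fails w.h.p.\ if $a<\rc$.
\end{cor}

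\begin{proof}
Let $u>\rc$ and $3\epsilon\le u$. By Lemmas \ref{lem:counts} and \ref{lem:paths}(a), each point of the connected set $\Omega_k$ is within $O(\ell)$ of a hub of $X_k$. By Lemma \ref{lem:paths}, any two points of $X_k$ are therefore joined by a $u$-path. This gives $\hat r\le u\ell$, and the success of single linkage for $a>\rc$. The lower bound on $\hat r$ is Lemma \ref{lem:planted}(b). If $a<\rc$, then part (b) or (c) of Lemma \ref{lem:planted} gives a $u$-isolated point for some $u>a$. By part (a), single linkage joins $X_1$ to $X_2$ before it reaches this point.
\end{proof}

\subsection{Slow Modes and the Flow Across the Gap}

Put $s=\min\{1,\max\{\sigma,\ell\}\}$. Summing Lemma \ref{lem:counts} over shells of width $s$ gives, for all $\sigma>0$ and $x\in X$,
\begin{equation}\label{eq:upperdeg}
\deg(x)\le Cns^d,\qquad \sum_yW_{xy}|x-y|^2\le Cns^{d+2}.
\end{equation}
We always have $\deg(x)\ge1$, and $\deg(x)\ge cns^d$ when $\sigma\ge R_0\ell$. Since $|X_k|\ge cn$, it follows that for all $\sigma>0$
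\begin{equation}\label{eq:deg}
\deg(x)\ge\frac{cns^d}{\log n},\qquad\theta\le C\log n,\qquad\pi(X_k)\ge\frac c{\log n},\qquad\pmin\ge\frac c{n\log n}.
\end{equation}
If $\sigma\le\ell$, then $n^{-\bs w^\alpha}\le n^{-\bs u^\alpha}e^{-(w^\alpha-u^\alpha)}$ for $w\ge u$. For fixed $u>0$, another sum over shells gives
\begin{equation}\label{eq:tail}
\sum_{y:\,|x-y|\ge u\ell}W_{xy}\le Cn^{-\bs u^\alpha}\log n\qquad(\sigma\le\ell).
\end{equation}

\begin{lem}\label{lem:slow}
Fix $u>0$ and $a'>a$. W.h.p.\ the following hold for all $\sigma\le1$.
\begin{enumerate}[(a)]
\item $\mu_m\le Cm^2s^2\log n$ for all $m\le\sqrt n$.
\item If $\sigma\le\ell$ and at least $m$ points are $u$-isolated, then $\mu_m\le Cn^{-\bs u^\alpha}\log n$.
\item $W(X_1,X_2)/\vol(X)\ge c\,s\,n^{-\bs(a')^\alpha}/\log^2n$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Choose $m$ disjoint balls $B(x_i,r)\subset\Omega_1$ with $r=cm^{-1/d}$. For $b\in\R^m$, the function $g(x)=\sum_ib_i(r-|x-x_i|)_+$ is $|b|$-Lipschitz. By \eqref{eq:upperdeg}, $\E(g)\le C|b|^2n^2s^{d+2}$. By Lemma \ref{lem:counts} and \eqref{eq:deg}, $\sum\deg(x)g(x)^2\ge c|b|^2n^2s^dr^{d+2}/\log n$. Now apply the min-max principle, and note that $r^{-d-2}\le Cm^2$.

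(b) Every $g$ satisfies $\E(g)\le2\sum_xg(x)^2W(x,X\setminus\{x\})$. Apply \eqref{eq:tail} and $\deg\ge1$ to the functions supported on the isolated points.

(c) If $\sigma\le R_0\ell$, use Lemma \ref{lem:planted}(a) and $\vol(X)\le Cn\log n$. Otherwise take at least $cs^{1-d}$ disjoint balls of radius $s=\sigma$ centered on $\Gamma$. Each contains at least $(cns^d)^2$ pairs in $X_1\times X_2$ of weight at least $e^{-4}$, and $\vol(X)\le Cn^2s^d$.
\end{proof}

\subsection{Near Reducibility of Diffusion Processes}

Let $\E_k(g)$ be the part of $\E(g)$ that comes from pairs inside $X_k$, and let $X_k^L=\{x\in X_k:\dist(x,\Gamma)\le L\ell\}$. We first prove a Poincar\'e inequality and a trace inequality. The method is the standard transfer between a graph and a domain by a partition of unity \citep[see][]{Kan86}, applied to the hubs.

\begin{lem}\label{lem:poincare}
Suppose that $\bs\to\beta\in(0,\infty)$ in probability, and fix $L$. Then for $g:X_k\to\R$,
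\begin{align}
\min_{b\in\R}\sum_{X_k}(g-b)^2&\preceq n^{\tau_1}\E_k(g),\label{eq:poincare}\\
\sum_{X_k^L}g^2&\preceq\bigl(n^{\tau_1-1/d}+n^{\beta\rg^\alpha}\bigr)\E_k(g)+n^{-1/d}\sum_{X_k}g^2 .\label{eq:trace}
\end{align}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem:paths} with $3\epsilon\le v\le u$. Let $\{z_j\}$ be a maximal $\ell$-separated subset of $\Omega_k$, and choose a hub $y_j\in X_k$ within $O(\ell)$ of each $z_j$. Let $\{\varphi_j\}$ be a Lipschitz partition of unity on $\Omega_k$, with $\varphi_j$ vanishing outside $B(z_j,2\ell)$ and $|\nabla\varphi_j|\le C/\ell$. Put $U=\sum_jg(y_j)\varphi_j$, and let $b$ be the mean of $U$ over $\Omega_k$.

For $y\in\Omega_k$, let $E(y)$ be the part of $\E_k(g)$ that comes from pairs in $B(y,C_1\ell)$, where $C_1$ is a large constant. Then $\int_{\Omega_k}E\le C\ell^d\E_k(g)$. If $x$ and $x'$ are joined inside this ball by a $w$-path with $O(1)$ steps, the Cauchy--Schwarz inequality gives $(g(x)-g(x'))^2\le Cn^{\bs w^\alpha}E(y)$. Since $\sum_j\nabla\varphi_j=0$, Lemma \ref{lem:paths} yields
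\[
|\nabla U(y)|^2\le C\ell^{-2}n^{\bs(3\epsilon)^\alpha}E(y),\qquad (g(x)-U(y))^2\le Cn^{\bs u^\alpha}E(y)
\]
for $x\in X_k$ with $|x-y|\le\ell$. If $x\in X_k^L$, we may replace $u$ by $v$.

On the fixed domain $\Omega_k$ we have
\[
\int_{\Omega_k}(U-b)^2\le C\int_{\Omega_k}|\nabla U|^2,\qquad
\int_{\Omega_k\cap\{\dist(\cdot,\Gamma)\le(L+1)\ell\}}(U-b)^2\le C\ell\int_{\Omega_k}|\nabla U|^2 .
\]
The first is the Poincar\'e inequality. The second follows from it and the bound $\sup V^2\le C\int(V^2+|V'|^2)$, applied on each normal segment of a fixed collar of $\Gamma$.

Now average the inequality $(g(x)-b)^2\le2(g(x)-U(y))^2+2(U(y)-b)^2$ over $y\in B(x,\ell)\cap\Omega_k$, a set of volume at least $c\ell^d$, and sum over $x$. Each $y$ is counted at most $C\log n$ times, so
\begin{align*}
\sum_{X_k}(g-b)^2&\le C\log n\,\bigl(\ell^{-2}n^{\bs(3\epsilon)^\alpha}+n^{\bs u^\alpha}\bigr)\E_k(g),\\
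\sum_{X_k^L}(g-b)^2&\le C\log n\,\bigl(\ell^{-1}n^{\bs(3\epsilon)^\alpha}+n^{\bs v^\alpha}\bigr)\E_k(g).
\end{align*}
By Lemma \ref{lem:counts}, $|X_k^L|\le C\ell|X_k|$. Hence $|X_k^L|\,b^2\le C\ell\sum_{X_k}\bigl(g^2+(g-b)^2\bigr)$. Both claims follow on taking $\epsilon$ small, $u$ close to $\rc$ and $v$ close to $\rg$, because $1/d\le\tau_1-1/d$.
\end{proof}

Let $\tilde P$ be the chain that stays in place whenever $P$ would move to the other cluster. It is reversible with respect to $\pi$, and its Dirichlet form is $\tilde\E=\E_1+\E_2$. Its weight matrix is the block diagonal part of $W$ plus a nonnegative diagonal matrix, so its eigenvalues are positive. Also $\tilde P^t\to S^\infty$.

The term $t\delta$ in Meyer's bound charges the worst possible probability of escape at every step. The next lemma replaces it by an averaged quantity, while still controlling \emph{every} starting point. The proof uses the truncation method of \citet{Sta65}.

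\begin{lem}\label{lem:leak}
Let $h:X\to(0,\infty)$ satisfy $h(x)\ge W(x,X\setminus X_k)$ for $x\in X_k$. Suppose that for some $\Lambda>0$, some integer $t\ge1$ and all $g$,
\[
\sum_xh(x)g(x)^2\le\Lambda\Bigl(\tilde\E(g)+\frac1t\sum_x\deg(x)g(x)^2\Bigr).
\]
Then $\|P^t-\tilde P^t\|_\infty\le12\Lambda\bigl(1+\log_4(\sum h/\min h)\bigr)$.
\end{lem}

\begin{proof}
Let $\phi=h/\deg$, and let
\[
V=\bigl((1+1/t)I-\tilde P\bigr)^{-1}\phi=\sum_{i\ge0}(1+1/t)^{-i-1}\tilde P^i\phi\ \ge\ \frac13\sum_{i<t}\tilde P^i\phi .
\]
Row $x$ of $P-\tilde P$ has absolute sum at most $2\phi(x)$. The identity $P^t-\tilde P^t=\sum_{i<t}\tilde P^i(P-\tilde P)P^{t-1-i}$ therefore gives $\|P^t-\tilde P^t\|_\infty\le6\max V$.

For $r\ge0$, put $g=(V-r)_+$ and $H(r)=\sum_{x:V(x)>r}h(x)$. We have $g^2\le gV$ and $(g(x)-g(y))^2\le(g(x)-g(y))(V(x)-V(y))$. Testing the equation for $V$ against $g\deg$ thus gives
\[
\tilde\E(g)+\frac1t\sum_x\deg(x)g(x)^2\le\sum_xh(x)g(x).
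\]
By the hypothesis and the Cauchy--Schwarz inequality, $\sum hg^2\le\Lambda(\sum hg^2)^{1/2}H(r)^{1/2}$. Hence
\[
4\Lambda^2H(r+2\Lambda)\le\sum hg^2\le\Lambda^2H(r),
\]
and so $H(2j\Lambda)\le4^{-j}\sum h$ for integers $j\ge0$. Once $j>\log_4(\sum h/\min h)$, this forces $V\le2j\Lambda$ everywhere.
\end{proof}

\subsection{Diffusion Distance Estimates}

\begin{proof}[Proof of Theorem \ref{thm:window}]
W.h.p.\ $\sigma\le\ell$, so $1\le\deg\le C\log n$. Put $\varepsilon=\|P^t-S^\infty\|_\infty$. The matrix $P^t-S^\infty$ is self-adjoint on $L^2(\pi)$, and its spectral radius is at most $\varepsilon$. Weyl's inequality gives
\begin{equation}\label{eq:weyl}
\lambda_2^t\ge1-\varepsilon,\qquad\lambda_3^t\le\varepsilon .
\end{equation}

(a) By \eqref{eq:poincare}, $n^{-\tau_1}\preceq1-\lambda_3(\tilde P)$. Since $\E\ge\tilde\E$ and $\tau>\tau_1$, w.h.p.
\begin{equation}\label{eq:third}
\lambda_3^t\le\lambda_3(\tilde P)^t\le\exp(-n^c).
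\end{equation}
In particular $\|\tilde P^t-S^\infty\|_\infty\le\lambda_3(\tilde P)^t\pmin^{-1/2}$ is smaller than any power of $n$.

Fix $L$ with $\beta L^\alpha>\tau_2$. By \eqref{eq:tail}, the function
\[
h=C\log n\,\bigl(n^{-\bs a^\alpha}\mathbf 1_{X_1^L\cup X_2^L}+n^{-\tau_2}\bigr)
\]
dominates the weight from each point to the other cluster. By \eqref{eq:trace},
\[
\sum hg^2\preceq\bigl(n^{\tau_1-\tau_2}+n^{-\beta(a^\alpha-\rg^\alpha)}\bigr)\tilde\E(g)+n^{-\tau_2}\sum g^2
\preceq n^{-q}\Bigl(\tilde\E(g)+\frac1t\sum_x\deg(x)g(x)^2\Bigr).
\]
The ratio $\sum h/\min h$ is at most a power of $n$, so Lemma \ref{lem:leak} gives $\varepsilon\preceq n^{-q}$.

Let $N=\max|\psi_2|\ge1$. By \eqref{eq:weyl}, $|\psi_2-S^\infty\psi_2|\le2\varepsilon N$ everywhere. The function $S^\infty\psi_2$ is constant on each cluster and has mean zero, and one of its two values has modulus at least $(1-2\varepsilon)N$. Hence $\psi_2$ varies by at most $4\varepsilon N$ within a cluster, and differs by at least $(1-6\varepsilon)N$ between points of different clusters.

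At a time $t'\ge t$, the identity $\sum_j\psi_j(x)^2=1/\pi(x)$ shows that the terms $j\ge3$ of $\lambda_2^{-t'}F(x)$ have $L^2(\pi)$ norm at most $(\lambda_3/\lambda_2)^t\pmin^{-1/2}$. By \eqref{eq:weyl} and \eqref{eq:third}, this is smaller than any power of $n$. With \eqref{eq:norms} we obtain $\Rat(\sigma,t',M)\le C\sqrt\theta\,(\varepsilon+n^{-q})$ for all $t'\ge t$ and all $M$.

(b) Suppose that $\varepsilon\le1/4$. Then $1-t\mu_3\le\lambda_3^t\le1/4$, so $t\ge3/(4\mu_3)$. Lemma \ref{lem:slow}(a),(b) and Lemma \ref{lem:planted}(b) give $\mu_3\preceq n^{-\tau_1}$. This excludes $\tau<\tau_1$.

The function $g=P^t\mathbf 1_{X_1}$ is at least $3/4$ on $X_1$ and at most $1/4$ on $X_2$. Therefore
\[
\tfrac14W(X_1,X_2)\le\E(g)\le\vol(X)\max_j\mu_j(1-\mu_j)^{2t}\le\frac{\vol(X)}{2t}.
\]
Lemma \ref{lem:slow}(c) gives $\vol(X)/W(X_1,X_2)\preceq n^{\tau_2}$. This excludes $\tau>\tau_2$.
\end{proof}

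\section{Performance Guarantees and Their Limits}\label{sec:limits}

\subsection{A Necessary Condition for Separation}

Theorem \ref{thm:window}(b) does not imply a lower bound on $\Rat$, because diffusion distances can separate the clusters when $P^t$ is far from $S^\infty$. Indeed, in the setting of part (a) they do so at all large times. The following deterministic result applies to all times and truncations.

\begin{prop}\label{prop:converse}
Let $0<\eta<1$, and assume that
\[
m=1+\left\lceil\frac{36\,\theta}{\eta\,\pi(X_1)\pi(X_2)}\right\rceil\le n .
\]
Put $\mu_*=(1+2\log(1/\pmin))\mu_m$. Suppose that $\Rat(\sigma,t,M)^2\le1-\eta$.
\begin{enumerate}[(a)]
\item If $M\ge m$, then $t\ge1/(2\mu_m)$.
\item Every $A\subset X_1$ satisfies $\sqrt\eta\,W(A,X_2)\le W(A,X_1\setminus A)+5\sqrt\theta\,\mu_*\vol(A)$.
\end{enumerate}
\end{prop}

The conclusion of part (b) involves neither $t$ nor $M$.

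\begin{proof}
Write $\Delta=\Dbtw>0$. All diffusion distances are at most $\Delta+2\Din\le3\Delta$. Since $\sum_x\pi(x)F(x)=0$, we get $\|F(x)\|\le3\Delta$ for all $x$, and hence
\begin{equation}\label{eq:variance}
\sum_{j=2}^M\lambda_j^{2t}=\sum_x\pi(x)\|F(x)\|_\pi^2\le9\Delta^2 .
\end{equation}

Let $Y_1\in X_1$ and $Y_2\in X_2$ be independent random points with arbitrary distributions. The variance of $F(Y_k)$ is at most $(\Din)^2/2$, while $\mathbb E\|F(Y_1)-F(Y_2)\|^2\ge\Delta^2$. It follows that
\begin{equation}\label{eq:hulls}
\|\mathbb EF(Y_1)-\mathbb EF(Y_2)\|^2\ge\Delta^2-(\Din)^2\ge\eta\Delta^2 .
\end{equation}

(a) Let $Y_k$ have distribution $\pi(\cdot\mid X_k)$. The difference of means is then $\sum_{j=2}^M\lambda_j^t\langle g,\psi_j\rangle_\pi\psi_j$, where $g=\mathbf 1_{X_1}/\pi(X_1)-\mathbf 1_{X_2}/\pi(X_2)$. Since $\|g\|_\pi^2=1/(\pi(X_1)\pi(X_2))$, inequalities \eqref{eq:norms} and \eqref{eq:hulls} give $9\Delta^2\le(m-1)/4$. If $M\ge m$, then \eqref{eq:variance} gives $\lambda_m^{2t}\le1/4$. Thus $1-t\mu_m\le\lambda_m^t\le1/2$.

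(b) Define
\[
G(x)=\sum_yP_{xy}(F(x)-F(y))=\sum_{j=2}^M\mu_j\lambda_j^t\psi_j(x)\psi_j .
\]
The terms with $\mu_j\le\mu_*$ contribute at most $9\mu_*^2\Delta^2$ to $\|G(x)\|_\pi^2$. Terms with $\mu_j>\mu_*$ occur only if $M>m$ and $\mu_*<1$. In that case part (a) gives $t(\mu_*-\mu_2)\ge\log(1/\pmin)\ge1$. The function $\mu(1-\mu)^t$ decreases on $[1/t,1]$, so these terms satisfy
\[
\mu_j\lambda_j^t\le\mu_*(1-\mu_*)^t\le\mu_*\lambda_2^te^{-t(\mu_*-\mu_2)}\le3\mu_*\Delta\,\pmin ,
\]
where the last step uses \eqref{eq:variance}. As $\sum_j\psi_j(x)^2=1/\pi(x)$, they too contribute at most $9\mu_*^2\Delta^2$. By \eqref{eq:norms}, $\|G(x)\|\le5\sqrt\theta\,\mu_*\Delta$.

Pairs inside $A$ cancel when $G$ is summed over $A$ with the degrees as weights, so
\[
\sum_{x\in A}\deg(x)G(x)=\sum_{x\in A,\,y\in X_2}W_{xy}(F(x)-F(y))+\sum_{x\in A,\,y\in X_1\setminus A}W_{xy}(F(x)-F(y)).
\]
The first sum on the right is $W(A,X_2)$ times a difference of means as in \eqref{eq:hulls}. Its norm is therefore at least $\sqrt\eta\,\Delta\,W(A,X_2)$. The second sum has norm at most $\Delta\,W(A,X_1\setminus A)$. The triangle inequality completes the proof.
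\end{proof}

We will use the proposition with $\eta=n^{-\xi}$, where $0<\xi<1/4$. By \eqref{eq:deg}, for large $n$ the index $m$ is at most $m_n=\lfloor n^{2\xi}\rfloor$, uniformly in $\sigma$. Hence w.h.p., whenever $\Rat(\sigma,t,M)<1-n^{-\xi}$,
\begin{equation}\label{eq:necessary}
W(A,X_2)\le n^\xi\bigl(W(A,X_1\setminus A)+\mu_{m_n}\vol(A)\bigr)\qquad\text{for all }A\subset X_1 .
\end{equation}

\subsection{Failure Below the Threshold}

We first exclude the bandwidths at which the walk crosses the gap faster than it explores a cluster.

\begin{lem}\label{lem:wide}
Let $a>0$ be arbitrary and let $0<\beta_0<1/(da^\alpha)$. For every sufficiently small $\xi>0$, w.h.p.\ $\Rat(\sigma,t,M)\ge1-n^{-\xi}$ for all $t,M$ and all $\sigma$ with $\bs\le\beta_0$.
\end{lem}

\begin{proof}
Put $\alpha'=\min\{\alpha,1\}$ and $\epsilon_0=\alpha'/(2d(d+\alpha))$. Fix $a'>a$ with $\beta_0(a')^\alpha<1/d$.

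\emph{Case 1: $\sigma\le n^{-\epsilon_0}$.} Suppose that $\Rat<1-n^{-\xi}$. Apply \eqref{eq:necessary} to $A=X_1$, and use Lemma \ref{lem:slow}(a),(c). For large $n$ this gives
\[
s\,n^{\bs(a')^\alpha}\ge n^{-6\xi}.
\]
If $\sigma\ge\ell$, then $n^{\bs}\le e$, and the left side is at most $Cn^{-\epsilon_0}$. If $\sigma\le\ell$, it is at most $\ell\,n^{\beta_0(a')^\alpha}\le n^{-c}$. Both are contradictions when $\xi$ is small.

\emph{Case 2: $\sigma\ge n^{-\epsilon_0}$.} Now $s=\min\{\sigma,1\}$, and all degrees are comparable to $ns^d$. Hence $\theta\le C$ and $P_{xz}/\pi(z)\le Cs^{-d}$. Choose $x\in X_1$ and $y\in X_2$ with $|x-y|\le a'\ell$. For all $z\in X$,
\[
|\log W_{xz}-\log W_{yz}|\le C\ell^{\alpha'}\sigma^{-\alpha}=o(1),
\]
and so $|P_{xz}-P_{yz}|\le C\ell^{\alpha'}\sigma^{-\alpha}P_{xz}$. Since $P_{x\cdot}/\pi=\sum_j\lambda_j\psi_j(x)\psi_j$, we obtain
\begin{equation}\label{eq:smooth}
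\Dbtw\le\sqrt\theta\,\lambda_2^{t-1}\bigl\|(P_{x\cdot}-P_{y\cdot})/\pi\bigr\|_\pi\le C\ell^{\alpha'}\sigma^{-\alpha}s^{-d}\lambda_2^{t-1}.
\end{equation}

To bound $\lambda_2$ from below, fix $x_1,x_2\in\Omega_1$ at distance $5r$, where $0<r\le1$. Choose sets $A_i\subset X\cap B(x_i,rs)$ of a common size $N\ge cns^d$. Weights inside each $A_i$ are at least $w_+=\exp(-(2rs/\sigma)^\alpha)$, and weights between the two sets are at most $w_-=\exp(-(3rs/\sigma)^\alpha)$. For $g=b_1\mathbf 1_{A_1}+b_2\mathbf 1_{A_2}$ we thus have
\[
g^{\top}Wg\ge N^2(w_+-w_-)|b|^2,\qquad \sum_x\deg(x)g(x)^2\le Cns^dN|b|^2 .
\]
As $s/\sigma\le1$, the min-max principle gives $\lambda_2\ge c(w_+-w_-)\ge c(s/\sigma)^\alpha$.

By \eqref{eq:smooth}, $\Dbtw\le C\ell^{\alpha'}s^{-d-\alpha}\lambda_2^t=o(\lambda_2^t)$. On the other hand, as in \eqref{eq:variance}, $\lambda_2^t\le\max_x\|F(x)\|\le\Dbtw+2\Din$. So in this case $\Rat\to\infty$, uniformly in $\sigma,t,M$.
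\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(a)]
In each of two cases we choose $\beta_0<1/(da^\alpha)$, and show that \eqref{eq:necessary} fails for all $\sigma$ with $\bs\ge\beta_0$ when $\xi$ is small. Together with Lemma \ref{lem:wide}, this proves the claim. Note that $\bs\ge\beta_0$ implies $\sigma\le\ell$ for large $n$.

\emph{Case 1: $a<\rg$.} Let $\beta_0=1/(2da^\alpha)$, and take $u$, $a'$ and $z$ from Lemma \ref{lem:planted}(c). For small $\xi$, at least $m_n$ points are $u$-isolated. By Lemma \ref{lem:slow}(b) and \eqref{eq:tail}, both $\mu_{m_n}$ and $W(z,X_1\setminus\{z\})$ are at most $Cn^{-\bs u^\alpha}\log n$. Applied to $A=\{z\}$, inequality \eqref{eq:necessary} would give
\[
n^{-\bs(a')^\alpha}\le Cn^{\xi-\bs u^\alpha}\log^2n .
\]
If $\xi<\beta_0(u^\alpha-(a')^\alpha)$ and $n$ is large, this is false for every $\bs\ge\beta_0$.

\emph{Case 2: $\rg\le a<2^{-1/\alpha}\rc$.} Choose $a'>a$ and $u<\rc$ with $u^\alpha>2(a')^\alpha$. We can then choose $\beta_0$ with
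\[
\frac1{d(u^\alpha-(a')^\alpha)}<\beta_0<\frac1{d(a')^\alpha}.
\]
Since $\rc>\rg$, Lemma \ref{lem:planted}(b) provides at least $m_n$ points that are $u$-isolated when $\xi$ is small. Applied to $A=X_1$, together with Lemma \ref{lem:slow}(b),(c), inequality \eqref{eq:necessary} would give
\[
n^{-1/d-\bs(a')^\alpha}\le Cn^{\xi-\bs u^\alpha}\log^3n .
\]
If $\xi<\beta_0(u^\alpha-(a')^\alpha)-1/d$ and $n$ is large, this is false for every $\bs\ge\beta_0$.
\end{proof}

\subsection{Success Above the Threshold}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
By Corollary \ref{cor:SL}, $\beta_{\hat\sigma}=(2/d)(\ell/\hat r)^\alpha$ converges in probability to $\beta=2/(d\rc^\alpha)$. For this $\beta$,
\[
\tau_1=\frac2d,\qquad\tau_2=\frac1d+\frac2d\Bigl(\frac a{\rc}\Bigr)^\alpha>\frac2d .
\]
Apply Theorem \ref{thm:window}(a) with any $\tau$ strictly between $2/d$ and $\min\{\tau_2,3/d\}$.
\end{proof}

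LUND combines $D_t$ with a density estimate $p$, whose ties we break by a fixed order. \citet[Section 5]{MM19} show that, given the number of clusters, it labels all points correctly if
\[
\frac{\Din}{\Dbtw}<\frac{\min_k\max_{X_k}p}{\max_k\max_{X_k}p}.
\]
For the kernel density estimate $p=\pi$, the right side is at least $1/\theta\ge c/\log n$. Theorem \ref{thm:main}(b) therefore has the following consequence.

\begin{cor}
If $a>a_*$, then w.h.p.\ LUND with two clusters, bandwidth $\hat\sigma$, density estimate $\pi$ and any time $t\ge n^{3/d}$ labels every point correctly.
\end{cor}

\subsection{Reach of the Stochastic Complement Bound}

\begin{proof}[Proof of Theorem \ref{thm:reach}]
For $\sigma\le\ell$ and fixed $a'>a$, Lemma \ref{lem:planted}(a), \eqref{eq:upperdeg} and \eqref{eq:tail} give
\begin{equation}\label{eq:delta}
c\,n^{-\bs(a')^\alpha}/\log n\le\delta\le Cn^{-\bs a^\alpha}\log n .
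\end{equation}

(a) The claim on $\delta$ follows from \eqref{eq:delta}. Let $D$ be the diagonal matrix of degrees. The $k$th block of $D(I-S)$ is the Schur complement of $D-W$ onto $X_k$. Its quadratic form at $g:X_k\to\R$ is thus the least value of $\E$ over all extensions of $g$ to $X$. The Dirichlet form $\E_S$ of $S$ therefore satisfies
\[
\tilde\E(g)\le\E_S(g)\le\E(g\mathbf 1_{X_1})+\E(g\mathbf 1_{X_2}).
\]
The first inequality and \eqref{eq:poincare} give $n^{-\tau_1}\preceq1-\lambda_3(S)$. The test spaces in Lemma \ref{lem:slow}(a),(b) are invariant under multiplication by $\mathbf 1_{X_k}$. The second inequality and Lemma \ref{lem:planted}(b) hence give $1-\lambda_3(S)\preceq n^{-\tau_1}$. Finally, we may take $Z=D^{-1/2}O$ with $O$ orthogonal, and then $\kappa\le n\sqrt\theta$.

(b) Since $a<\rc$, part (b) or (c) of Lemma \ref{lem:planted} gives $n^c$ points that are $u$-isolated, for some $u>a$. Fix $a'\in(a,u)$ and $\beta_0=1/(2da^\alpha)$. Let $\xi$ be small, and suppose that $\Rat(\sigma,t,n)<1-n^{-\xi}$. Lemma \ref{lem:wide} gives $\bs\ge\beta_0$. By Proposition \ref{prop:converse}(a), Lemma \ref{lem:slow}(b) and \eqref{eq:delta},
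\[
t\delta\ge\frac\delta{2\mu_{m_n}}\ge\frac{c\,n^{\beta_0(u^\alpha-(a')^\alpha)}}{\log^2n}>n^\xi .\qedhere
\]
\end{proof}

\section{Conclusions and Future Work}\label{sec:conclusions}

For two clusters that meet along a hypersurface, the analysis of diffusion distances by stochastic complements reaches exactly the threshold of single linkage. The distances themselves reach further, to $\max\{\rg,2^{-1/\alpha}\rc\}$. Below this value they are defeated by one of three mechanisms, depending on the bandwidth. The walk crosses the gap before it explores a cluster, or it crosses before it leaves the isolated points, or some point is attached to the wrong cluster.

The lower bound concerns the ratio $\Din/\Dbtw$, on which the guarantees for LUND rest. It does not rule out recovery of the clusters by other means, or correct labeling of most points. We have also not treated the critical case $a=a_*$, more than two clusters, or weight matrices with zero diagonal. Locally scaled bandwidths weaken the traps, and it would be interesting to know whether they allow the Gaussian kernel to reach $\rg$ for every density.

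\appendix

\section{Proofs of the Lemmas on the Geometry of the Sample}

The sampling density $f_n$ satisfies $f\le f_n\le(1+O(\ell))f$ on $\Omega_1^n\cup\Omega_2^n$. The signed distances to $\Gamma$ and to $\partial\Omega$ are $C^2$ near these hypersurfaces. Taylor's formula therefore gives the following \emph{flatness} property. Fix $R$, and let $x\in\Omega_k^n$ be within $R\ell$ of $\partial\Omega_k^n$. Then there are half-spaces $H^-\subset H^+$ whose boundaries are $o(\ell)$ apart, uniformly in $x$, such that
\[
H^-\cap B(x,R\ell)\ \subset\ \Omega_k^n\cap B(x,R\ell)\ \subset\ H^+ .
\]
In particular, a segment of length $O(\ell)$ with endpoints in $\Omega_k^n$ stays within $o(\ell)$ of $\Omega_k^n$.

\subsection{Proof of Lemma \ref{lem:counts}}

A ball of radius $r$ has probability at most $Cr^d$. If its center lies in $\overline{\Omega_k}$ and $\ell\le r\le1$, it meets $\Omega_k$ in volume at least $cr^d$, of which the band removes at most $C\ell r^{d-1}$. Its intersection with $\Omega_k^n$ thus has probability at least $cr^d$ once $r/\ell$ is large. Apply Chernoff's bounds to the balls with radii $2^j\ell$ and centers in an $\ell$-net of $\overline{\Omega_k}$. If $C$ and $R_0$ are large, each bound fails with probability at most $n^{-3}$, and there are $O(n\log n)$ relevant balls. Other balls are handled by inclusion, after changing the constants. \qed

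\subsection{Proof of Lemma \ref{lem:planted}}

A Poisson process of intensity $nf_n$ has exactly $n$ points with probability at least $c/\sqrt n$, and given this event it is distributed as $X$. It suffices to prove each claim for the Poisson process, with failure probability at most $\exp(-n^c)$. In each case we test a local event at many sites, spaced by a large constant times $\ell$. The tests are then independent. By Chernoff's bound, it is enough to show that the expected number of successes has the required order.

The \emph{depth} of a point of $\Omega_k^n$ is its distance to $\partial\Omega_k^n$. Let $\epsilon>0$ be small.

(a) Take $c\ell^{1-d}$ sites on $\Gamma$. On the normal line through each site, place two balls of radius $\epsilon\ell$, centered at depth $\epsilon\ell$ in $\Omega_1^n$ and in $\Omega_2^n$. Both are occupied with probability tending to $1$, and they then contain a pair at distance at most $(a+4\epsilon)\ell$.

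(b) For $w\in\Omega_k^n$ of depth at least $\epsilon\ell$, consider the event that $B(w,\epsilon\ell)$ contains exactly one point and that $B(w,(u+\epsilon)\ell)$ contains no other point of $X_k$. The point is then at distance at least $u\ell$ from the rest of $X_k$. The expected number of points in the small ball exceeds $1$. The event therefore has probability at least $e^{-\Lambda}$, where $\Lambda$ is the expected number of points of $X_k$ in the large ball.

If $\omega_du^d\min_{\overline\Omega}f<1$, take $c\ell^{-d}$ sites in a small fixed closed ball in $\Omega\setminus\Gamma$ on which $f$ is close to its minimum. For small $\epsilon$ we have $\Lambda\le(1-c)\log n$.

If $\omega_du^d\min_\Sigma f<2-2/d$, where $\Sigma$ is $\partial\Omega$ or $\Gamma$, take $c\ell^{1-d}$ sites near a minimizer of $f$ on $\Sigma$, at any prescribed depth between $\epsilon\ell$ and $6\epsilon\ell$. By flatness, the large ball meets $\Omega_k^n$ in volume at most $(\omega_du^d/2+C\epsilon)\ell^d$. For small $\epsilon$ we have $\Lambda\le(1-1/d-c)\log n$.

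In both cases the expected number of successes is at least a positive power of $n$. If $\rc>\rg$, one of these constructions applies away from $\Gamma$, and it yields $u$-isolated points. Otherwise $u<\rc=\rg<a$. The construction at $\Gamma$ then applies, and the other cluster is more than $u\ell$ away.

(c) Fix $u_0\in(a,\rg)$. Take $\epsilon$ so small that $a+5\epsilon<u_0$ and that the construction at $\Gamma$ works for $u_0$ and $k=1$. Put $u=a+5\epsilon$ and $a'=a+4\epsilon$. Sites at depth $6\epsilon\ell$ produce points at distance at least $u\ell$ from $X_2$, and these points are $u$-isolated. At sites of depth $\epsilon\ell$, require in addition that the opposite ball from part (a) be occupied. This is an independent event of probability tending to $1$, and any success provides the point $z$. \qed

\subsection{Proof of Lemma \ref{lem:paths}}

Fix $k$. The first step is the extreme point argument familiar from the theory of connectivity thresholds \citep{Pen03}.

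\emph{Step 1: there are no small components.} Fix $R$. We claim that w.h.p., from every $x\in X_k$, some $u$-path leaves $B(x,R\ell)$, and that from every $x\in X_k^L$ some $v$-path does.

Suppose that the set $A$ of points reachable from $x$ by $u$-paths lies in $B(x,R\ell)$. For a unit vector $e$, let $x_e$ maximize $\langle\cdot,e\rangle$ on $A$. The open half-ball
\[
T_e=\{y:|y-x_e|<u\ell,\ \langle y-x_e,e\rangle>0\}
\]
contains no point of $X_k$. If $B(x,(R+u)\ell)\subset\Omega_k^n$, then $T_e$ and $T_{-e}$ are disjoint empty subsets of $\Omega_k^n$, of total volume $\omega_du^d\ell^d$. Otherwise let $e$ be the inner normal of the half-spaces given by flatness. Then $T_e\subset H^+$, and so $T_e\cap H^-$ is an empty convex subset of $\Omega_k^n$ of volume $(\omega_du^d/2-o(1))\ell^d$.

Replace the empty region by the union of the cubes of a fixed grid of mesh $\zeta\ell$ that it contains. This loses volume $O(\zeta\ell^d)$. A given set $T\subset\Omega_k^n$ is empty with probability at most $\exp(-n\int_Tf)$. Take $\zeta$ small, and recall that $u>\rc$. In the first case there are $O(\ell^{-d})$ possible unions, and each is empty with probability at most $n^{-1-c}$. In the second case there are $O(\ell^{1-d})$ possible unions. They lie within $O(\ell)$ of $\partial\Omega\cup\Gamma$, and each is empty with probability at most $n^{-(1-1/d)-c}$. A union bound proves the claim for $u$.

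For $x\in X_k^L$, use the argument of the second case with $v$ in place of $u$. The empty region now lies within $O(\ell)$ of $\Gamma$, so the condition $v>\rg$ suffices.

\emph{Step 2: holes are sparse.} Call $y\in\R^d$ a \emph{hole} if $\dist(y,\Omega_k^n)\le\epsilon\ell/2$ and $B(y,\epsilon\ell)\cap X_k=\emptyset$. By flatness, this ball then contains an empty cube lying in $\Omega_k^n$, from a fixed grid of mesh $c\epsilon\ell$. Any $J$ given cubes of this kind are all empty with probability at most $n^{-cJ\epsilon^d}$. Fix $J$ so that this is at most $n^{-2}$. For each fixed $R$, there are $O(n)$ sets of $J$ such cubes that fit in a ball of radius $(R+\epsilon)\ell$. Hence w.h.p.
\begin{equation}\label{eq:holes}
\text{no closed ball of radius $R\ell$ contains $J$ holes at mutual distances greater than $2\epsilon\ell$.}
\end{equation}
Note that $J$ does not depend on $R$.

\emph{Step 3: hubs are well connected.} Call $y\in X_k$ a \emph{hub} if there is no hole within distance $Q\ell$ of $y$. The constant $Q\ge4\epsilon$ is chosen below, independently of $R$.

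Let $y,y'$ be hubs with $|y-y'|\le R\ell$. By \eqref{eq:holes}, the holes in the closed ball of radius $R\ell$ about $y$ are covered by at most $J$ closed balls of radius $2\epsilon\ell$ centered at holes. Their centers are at distance at least $Q\ell$ from both $y$ and $y'$. Consider the points $w\in B(y,R\ell)$ for which one of the segments $[y,w]$ and $[y',w]$ contains a hole. They lie in at most $2J$ cones of length $2R\ell$ and half-angle $\arcsin(2\epsilon/Q)$. The total volume of these cones is at most
\[
C_d\,J\,(\epsilon/Q)^{d-1}(R\ell)^d,
\]
where $C_d$ depends only on $d$. Since $d\ge2$, we can fix $Q$ so that this is less than $\omega_d(R\ell)^d/3$.

By flatness, $\Omega_k^n\cap B(y,R\ell)$ has volume at least $\omega_d(R\ell)^d/3$. So it contains a point $w$ for which neither segment contains a hole. Both segments stay within $\epsilon\ell/2$ of $\Omega_k^n$, and hence each of their points is within $\epsilon\ell$ of $X_k$. Mark points along the two segments at spacing at most $\epsilon\ell$, and replace each by a nearest point of $X_k$. This gives a $3\epsilon$-path from $y$ to $y'$ with $O(1)$ steps, and proves (b).

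\emph{Step 4: every point reaches a hub.} Put $b=2Q+2\epsilon+2u$ and $R=Jb$. By Step 1, some $u$-path from $x$ leaves $B(x,R\ell)$. Before it does so, it visits each of the shells
\[
\{y:\ jb\ell\le|y-x|\le(jb+u)\ell\},\qquad 0\le j<J .
\]
This gives $J$ points at mutual distances greater than $(2Q+2\epsilon)\ell$. If none of them were a hub, there would be $J$ holes within $(R+Q)\ell$ of $x$, at mutual distances greater than $2\epsilon\ell$. This contradicts \eqref{eq:holes} for the radius $(R+Q)\ell$.

Thus $x$ is joined to a hub by a $u$-path inside $B(x,R\ell)$. In such a path with the fewest steps, the vertices of even index are more than $u\ell$ apart, so there are $O(1)$ steps. The same argument with $v$ in place of $u$ applies to $x\in X_k^L$. This proves (a). \qed

\end{document}
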